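# Quasi-polynomial Bounds for Globally Solving Cooperative Polynomial Variational Inequalities on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** We study non-monotone variational inequalities on a box whose operator is the gradient of a polynomial energy. The variables interact along the edges of a forest, and the mixed derivative of each coupling keeps one sign. We show that a globally minimizing solution can be computed to accuracy ε in time $N^{O(\log^2 n)}$. Here $n$ is the number of variables and $N$ is the input length, including the binary digits of ε. Under the Exponential Time Hypothesis, no algorithm runs in time $N^{o(\log N)}$, even for quartic energies on a chain. Under that hypothesis the problem is therefore neither polynomially solvable nor NP-hard. Examples include double-well chains with a canonical duality gap and the discretized cantilever Gao beam.

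## 1 Problems and Motivation

The subject of this paper is the variational inequality

$$(VI):\quad \langle F(\bar{\mathbf x}),\mathbf x-\bar{\mathbf x}\rangle\ge 0\quad \forall\,\mathbf x\in\mathscr K=\prod_{i=1}^n[l_i,u_i],$$

where $n\ge2$, $F=\nabla P$ and

$$P(\mathbf x)=\sum_{i=1}^n W_i(x_i)+\sum_{ij\in\mathscr E}H_{ij}(x_i,x_j).\tag{1}$$

The functions $W_i$ and $H_{ij}$ are polynomials of any degree. We make two assumptions.

- **(A1)** The graph with edge set $\mathscr E$ is a forest.
- **(A2)** For each edge, $\partial_1\partial_2H_{ij}$ does not change sign on $[l_i,u_i]\times[l_j,u_j]$.

After reversing some coordinates, all the mixed derivatives are nonpositive. Such a system is called *cooperative*, and its energy is submodular. No convexity is assumed. Bilinear couplings always satisfy (A2), so the class contains the discrete Landau–Ginzburg energies on chains and trees, with arbitrary loads and obstacles.

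Every global minimizer of $P$ solves (VI). A rational point $\bar{\mathbf x}\in\mathscr K$ is called an *ε-global solution* if

$$P(\bar{\mathbf x})\le P(\mathbf x)+\varepsilon,\qquad \langle F(\bar{\mathbf x}),\mathbf x-\bar{\mathbf x}\rangle\ge-\varepsilon\qquad\forall\,\mathbf x\in\mathscr K.\tag{2}$$

All data, including $\varepsilon\in(0,1)$, are rational and written in binary. Polynomials are given by full coefficient lists. The total length is $N$, and logarithms are to base 2.

Liu, Gao and Wang [18], motivated by the post-buckled beam of [12], considered variational inequalities with the energy

$$\sum_k\tfrac12\alpha_k\Big(\tfrac12\langle\mathbf x,B_k\mathbf x\rangle+\langle\mathbf x,b_k\rangle-d_k\Big)^2+\tfrac12\langle\mathbf x,Q\mathbf x\rangle-\langle\mathbf x,\mathbf f\rangle .\tag{3}$$

Their canonical dual gives a global solution by convex programming when it has a critical point at which a certain matrix is positive semidefinite. The natural question is what happens otherwise. In the canonical duality literature, problems without such a point have been conjectured to be NP-hard [13].

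Non-monotone variational inequalities can be solved in polynomial time under the Minty condition [1], but finding a KKT point of a quadratic on a box is already CLS-complete [11]. For (1), discretization gives global algorithms that are polynomial in $1/\varepsilon$, through either submodularity [3] or the tree structure [5]. Their cost is exponential in $N$. General algebraic methods [4] are exponential in $n$. Closest to our work, Del Pia and Khajavirad [10] show that box-constrained *quadratic* programs are polynomially solvable on forests and strongly NP-hard at treewidth two. Another tractable class of sparse polynomial problems is given in [17]. Already for a double-well chain, dynamic programming meets value functions whose algebraic degree can grow exponentially with $n$.

We prove two results.

- Under (A1) and (A2), an ε-global solution can be computed in time $N^{O(\log^2n)}$ (Theorem 3). No nondegeneracy or condition on the dual is needed.
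- Assume the Exponential Time Hypothesis (ETH), which says that 3-SAT has no subexponential algorithm [16]. Then time $N^{o(\log N)}$ is impossible, even for cooperative chains of the form (3) (Theorem 4).

So, under ETH, the family (3) contains a natural class which no polynomial-time convex reformulation solves and which is not NP-hard. Similar intermediate behavior is known for approximating the best Nash equilibrium [8].

The upper bound treats minimizers as ordered orbits of twist maps, as in Aubry and Le Daeron [2]. Degrees are controlled by Yomdin's method of repeated reparametrization [23], with the polynomial bounds of Binyamini and Novikov [6]. The recursion is in the spirit of Gusfield's bound for parametric shortest paths [15], which Carstensen showed to be sharp [9]. The new step concerns joining two blocks of a chain. Their descriptions meet in a phase plane, and within a vertical slab of that plane their sizes add rather than multiply. An ordered family of orbits passes through each slab only once. The lower bound encodes Boolean variables in oscillations of one real variable, an idea going back to Plaisted [20].

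Section 2 introduces the value functions and two approximation lemmas. Section 3 bounds the complexity of the value functions, and Sect. 4 gives the algorithm. The lower bound is proved in Sect. 5. Examples and conclusions follow.

## 2 Optimization Problem and Its Value Functions

It suffices to solve

$$(OP):\quad\min\{P(\mathbf x):\mathbf x\in\mathscr K\}$$

approximately. Indeed, suppose that the first inequality in (2) holds, and let $C$ bound the second derivative of $P$ along all chords of $\mathscr K$, parametrized by $[0,1]$. Comparison with $\bar{\mathbf x}+\sqrt\varepsilon(\mathbf x-\bar{\mathbf x})$ gives the second inequality with $(1+C)\sqrt\varepsilon$ in place of ε. One can take $\log C=N^{O(1)}$.

We remove fixed variables, change each coordinate affinely, and scale $P$ and ε. This increases $N$ at most polynomially, and lets us assume that:

- $\mathscr K=[0,1]^n$ and $\partial_1\partial_2H_{ij}\le0$;
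- all $W_i$, $H_{ij}$ and their partial derivatives of order at most two are bounded by 1 there.

Root each tree, and attach the root to a fictitious parent by a zero coupling. Let $n_v$ be the number of vertices in the subtree of $v$. Let $H_v(x,y)$ be the coupling between the value $x$ at $v$ and the value $y$ at its parent. The *value functions* are

$$V_v(y)=\min_{x\in[0,1]}\Big\{W_v(x)+\sum_{c\text{ child of }v}V_c(x)+H_v(x,y)\Big\},\qquad y\in[0,1].\tag{4}$$

They are 1-Lipschitz and satisfy $|V_v|\le2n_v$. Their sum over the roots is the value of (OP).

A semialgebraic set has *complexity* at most $\beta\ge2$ if it is a Boolean combination of sign conditions on real polynomials whose degrees sum to at most β. The complexity of a function is that of its graph. We use the maximum norm. An interval may be a single point, and piecewise polynomials may be discontinuous. The following facts are known.

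- **(F1)** [4, Ch. 14] A set defined from sets of total complexity β, by a first-order formula with a bounded number of free variables and quantifiers, has complexity $\beta^{O(1)}$. A sentence of this kind with rational coefficients is decidable in polynomial time.
- **(F2)** [4, Chs. 5 and 11] Given planar sets of total complexity β, the first axis can be divided into $\beta^{O(1)}$ intervals with the following property. The slab above each interval splits into at most $2\beta+1$ cells, and each cell is contained in or disjoint from each given set.
- **(F3)** [6, Theorem 1] Let $X\subset[0,1]^5$ have complexity at most β and dimension μ, and let $k\ge1$. Then $X$ is the union of the images of $(\beta k)^{O(1)}$ maps $\varphi:(0,1)^\mu\to X$ of class $C^k$ with $|\partial^\alpha\varphi|\le\alpha!$ for $|\alpha|\le k$.

**Lemma 1.** *There is an absolute constant $c_0\ge1$ with the following property. Let $r\ge2$ be an integer, and let $X\subset[-2^r,2^r]^5$ have complexity at most β. Then $X$ is covered by $(\beta r)^{O(1)}$ sets of complexity at most $r^{c_0}$, all contained in the $2^{-r}$-neighborhood of $X$.*

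**Proof.** Rescale $X$ to the unit cube and apply (F3) with $k=2r$. Divide the domain of each map into cubes of side $1/10$. On each cube, the Taylor polynomial of degree $k-1$ at the center has error at most $(5/20)^k=2^{-4r}$. After scaling back, the error is at most $2^{-r-1}$. Take the $2^{-r-1}$-neighborhoods of the images of these polynomial maps. By (F1) their complexity is $r^{O(1)}$, independently of β. ∎

The next lemma uses a derivative estimate of Bombieri and Pila [7].

**Lemma 2.** *Let $V$ be 1-Lipschitz on an interval $J\subset[0,1]$. Suppose that $|f-V|\le\eta\le1$ on $J$, where $f$ has complexity at most β. For every integer $L\ge2$, the function $V$ is within $\eta+2^{-L}$ of a piecewise polynomial of degree at most $L$ with $(\beta L)^{O(1)}$ pieces.*

**Proof.** Remove $\beta^{O(1)}$ points from $J$. On each remaining interval, $f$ is then analytic and is a simple root of an irreducible equation $R(y,f)=0$ of degree at most β. Differentiation gives $f^{(j)}=R_j(y,f)/(\partial_fR)^{2j-1}$ with $\deg R_j\le2j\beta$.

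Put $k=L+1$. By Bézout's theorem, removing $(\beta L)^{O(1)}$ further points leaves intervals on which each of $f^{(k)}$ and $f^{(k+1)}$ has constant sign or vanishes identically. On such an interval $|f^{(k)}|$ is monotone, and the oscillation of $f$ is at most 3.

Let $y$ have distance ρ from the ends of the interval. Take a $k$-th finite difference on the side of $y$ where $|f^{(k)}|$ is larger, with step tending to $\rho/k$. This gives

$$|f^{(k)}(y)|\le2(2k/\rho)^k .$$

Consider a subinterval whose length is at most $1/16$ of its distance from the ends. There, a Taylor polynomial of degree $L$ has error at most $2(e/8)^k\le2^{-L}$. The points with $\rho\ge2^{-L}$ are covered by $O(L)$ such subintervals. On the end pieces and at the removed points, approximate $V$ by a constant. ∎

## 3 Ordered Orbits and Global Minimizers

Let $\Phi_j:\mathbb R^2\to\mathbb R^2$ be bijections and let $E_j:\mathbb R^2\to\mathbb R$ be functions, for $j=1,\dots,m$. An *orbit* is a sequence with $z_{j+1}=\Phi_j(z_j)$. For a block $B=\{a,\dots,b-1\}$, define along orbits

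$$\Phi_B(z_a)=z_b,\qquad E_B(z_a)=\sum_{j\in B}E_j(z_j).$$

The *defect* of a set $Y\subset\mathbb R^5$ for $B$ is the supremum of $|(z',e)-(\Phi_B(z),E_B(z))|$ over $(z,z',e)\in Y$.

A family of orbits $z_j(t)$, $t\in[0,1]$, is *ordered* if the first coordinate of every $z_j(t)$ is nondecreasing in $t$. Continuity in $t$ is not required. We write

$$\pi_B(t)=\big(z_a(t),\,z_b(t),\,E_B(z_a(t))\big)\in\mathbb R^5 .$$

**Theorem 1.** *Let $w_1,\dots,w_m$ be positive integers with sum $w\le n\le L$, where $L$ is an integer. Suppose that all $\Phi_j$, $\Phi_j^{-1}$ and $E_j$ are $2^L$-Lipschitz. Consider an ordered family of orbits with $|\pi_{\{j\}}(t)|\le2^L$. For each $j$, suppose that $[0,1]$ splits into $k_j$ intervals, on each of which $\pi_{\{j\}}(t)$ stays in a set of complexity at most $L$ and defect zero.*

*Then, with $A=L^{O(\log n)}$, the interval $[0,1]$ splits into at most*

$$\sum_jk_jA^{2+\log(w/w_j)}$$

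*intervals, on each of which $\pi_{\{1,\dots,m\}}(t)$ stays in a set of complexity at most $A$ and defect at most $2^{-L}$.*

**Proof.** By the construction of Gilbert and Moore [14], the indices $1,\dots,m$, in this order, are the leaves of a binary tree in which leaf $j$ has depth at most $2+\log(w/w_j)$. Each node is a block of height $h\le2+\log n$. Put

$$\Lambda=2^{2L^2},\qquad r=15L^3,\qquad\delta_h=(11\Lambda^3)^h2^{-r}.$$

All $\Phi_B$, $\Phi_B^{-1}$ and $E_B$ are Λ-Lipschitz. Also $|\pi_B(t)|\le2^r$ and $\delta_h\le2^{-L}$. Call a set *simple* if its complexity is at most $r^{c_0}$.

For each block $B$ of height $h$ we construct a partition of $[0,1]$ into $K_B$ intervals. Each interval will carry a list of at most $r^{c_1h}$ simple sets of defect at most $\delta_h$, whose union contains $\pi_B(t)$ on that interval. Here $c_1$ is an absolute constant. For leaves, this is the hypothesis.

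Let $B$ have children $B'=\{a,\dots,i-1\}$ and $B''=\{i,\dots,b-1\}$. Write $\delta=\delta_{h-1}$ and $M=r^{c_1(h-1)}$. The common refinement of the two partitions has at most $K_{B'}+K_{B''}$ intervals. Fix one of them, with its two lists.

*Cutting into slabs.* Project the sets of both lists to the plane of $z_i$. By (F1), the projections have total complexity $\beta\le2Mr^{O(1)}$. Apply (F2) to them. The first coordinate of $z_i(t)$ is monotone, so our interval splits into $\beta^{O(1)}$ intervals, on each of which $z_i(t)$ stays in one slab.

Fix such an interval. Its slab has at most $2\beta+1$ cells. For each cell that lies in a projection from both lists, select *one* pair $Y',Y''$ whose projections contain it, and form

$$X=\{(z,z'',e'+e''):\ \exists z'\ \ (z,z',e')\in Y',\ (z',z'',e'')\in Y''\}.$$

This set has complexity $r^{O(1)}$, independently of $M$. Its defect for $B$ is at most $(\Lambda+2)\delta\le3\Lambda\delta$.

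*The selected pairs suffice.* The point $z_i(t)$ lies in a projection from each list, so a pair was selected for its cell. Hence there are points

$$(\tilde z,z_i(t),e')\in Y',\qquad(z_i(t),\tilde z'',e'')\in Y''.$$

The defect of $Y'$ and the Lipschitz bound for $\Phi_{B'}^{-1}$ give $|\tilde z-z_a(t)|\le\Lambda\delta$. It follows that $|e'-E_{B'}(z_a(t))|\le(1+\Lambda^2)\delta$. The defect of $Y''$ shows that $(\tilde z'',e'')$ is within δ of $(z_b(t),E_{B''}(z_i(t)))$. Thus $\pi_B(t)$ is within $3\Lambda^2\delta$ of $X$.

*Restoring simplicity.* Intersect the $3\Lambda^2\delta$-neighborhood of each $X$ with $[-2^r,2^r]^5$, and apply Lemma 1. The resulting simple sets form the new list, and their union contains $\pi_B(t)$.

Moving a point by ρ changes its defect by at most $2\Lambda\rho$. Since $2^{-r}\le\delta$, the new defect is at most

$$3\Lambda\delta+2\Lambda\cdot4\Lambda^2\delta\le\delta_h .$$

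The new list has at most $(2\beta+1)r^{O(1)}$ members. This bound is *linear* in $M$, with an exponent of $r$ that does not depend on $c_1$. It is therefore at most $Mr^{c_1}$ for a suitable $c_1$, and the induction is complete.

At every node $\beta=L^{O(\log n)}$, so $K_B\le A(K_{B'}+K_{B''})$ for some $A=L^{O(\log n)}$. The bound on the depths of the leaves gives the stated number of intervals. On each interval, take the union of its list. ∎

We now apply this to global minimizers.

**Theorem 2.** *Assume (A1), (A2) and the normalization of Sect. 2. Let $L\ge n+10$ be an integer bounding all degrees in (1). Then each $V_v$ is within $10n^22^{-L}$ of a piecewise polynomial of degree at most $L$ with $L^{O(\log^2n)}$ pieces.*

**Proof.** Put $\gamma=2^{-L}$. By induction on $n_v$ we obtain error at most $10n_v^2\gamma$ with

$$k(v)\le n_vA^{3+4\log n_v}\tag{5}$$

pieces, for a suitable $A=L^{O(\log n)}$.

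Descend from $v$ to a leaf, always choosing a child with the largest subtree. Number this path $1,\dots,m$ from the leaf to $v$. Let $\mathscr C_j$ be the set of children of $j$ that are not on the path, and put

$$U_j=W_j+\sum_{c\in\mathscr C_j}V_c,\qquad w_j=1+\sum_{c\in\mathscr C_j}n_c .$$

Then $\sum_jw_j=n_v$, the function $U_j$ is $w_j$-Lipschitz, and $n_c\le n_v/2$ for $c\in\mathscr C_j$.

*Smoothing.* In $U_j$, replace each $V_c$ by its approximation. Extend the result by constants outside $[0,1]$, and average it twice over centered windows of length γ. This gives a $C^{1,1}$ piecewise polynomial $\hat U_j$ of degree at most $L+2$, with $O(1+\sum_{c\in\mathscr C_j}k(c))$ pieces. Its first two derivatives are bounded by $2^{O(L)}$. Define

$$\hat V(y)=\min\Big\{\sum_{j=1}^m\big[\hat U_j(x_j)+H_j(x_j,x_{j+1})\big]:\ x_1,\dots,x_m\in[0,1],\ x_{m+1}=y\Big\}.$$

This function is 1-Lipschitz, and

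$$|\hat V-V_v|\le\sum_j\Big(w_j+\sum_{c\in\mathscr C_j}10n_c^2\Big)\gamma\le(n_v+5n_v^2)\gamma.\tag{6}$$

*Twist maps.* Let $\theta(s)=3s^2-2s^3$ on $[0,1]$, extended by 0 on the left and 1 on the right. On $\mathbb R^2$ put

$$e_j(s,s')=\hat U_j(\theta(s))+H_j(\theta(s),\theta(s')),\qquad h_j(s,s')=e_j(s,s')+\tfrac\gamma2(s'-s)^2 .$$

Both $e_j$ and $\nabla h_j$ are $2^{O(L)}$-Lipschitz. Since $\partial_1\partial_2H_j\le0$, the function $\partial_1h_j$ decreases in $s'$ at rate at least γ. Likewise $\partial_2h_j$ decreases in $s$ at rate at least γ. Therefore the equations

$$p=-\partial_1h_j(s,s'),\qquad p'=\partial_2h_j(s,s')$$

define a bijection $\Phi_j(s,p)=(s',p')$ of the plane. Set $E_j(s,p)=e_j(s,s')$. The maps $\Phi_j$, $\Phi_j^{-1}$ and $E_j$ are $2^{O(L)}$-Lipschitz.

For $t\in[0,1]$, minimize $\sum_jh_j(s_j,s_{j+1})$ over $[0,1]^m$ with $s_{m+1}=t$. The sum is submodular, so there is a least minimizer, and it is nondecreasing in $t$ [21]. Truncating coordinates to $[0,1]$ does not increase the sum. Hence this point also minimizes over $\mathbb R^m$ and is stationary. The stationarity equations

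$$\partial_2h_{j-1}(s_{j-1},s_j)+\partial_1h_j(s_j,s_{j+1})=0$$

say that these minimizers form an ordered family of orbits. The orbits are bounded by $2^{O(L)}$.

Cut $[0,1]$ according to the polynomial piece of $\hat U_j$ that contains $\theta(s_j(t))$. On each part, $\pi_{\{j\}}(t)$ lies in a set of defect zero which is the image of a rectangle under a polynomial map of degree $O(L)$. Theorem 1 thus applies, with a fixed power of $L$ in place of $L$ and with $k_j=O(1+\sum_{c\in\mathscr C_j}k(c))$.

*Recovering the value function.* Let $I$ be one of the resulting intervals, and let $Y$ be its set. Define

$$f(y)=\inf\{e:\ (z,(s,p),e)\in Y,\ \theta(s)=y\},\qquad y\in\theta(I).$$

The minimizing orbits give $f\le\hat V+m\gamma/2$. Conversely, *every* orbit satisfies $\sum_je_j(s_j,s_{j+1})\ge\hat V(\theta(s_{m+1}))$. The defect of $Y$ is at most γ and θ is $\frac32$-Lipschitz, so $f\ge\hat V-\frac52\gamma$. Hence $|f-\hat V|\le3n_v\gamma$.

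By (F1), $f$ has complexity $L^{O(\log n)}$. Lemma 2 and (6) now approximate $V_v$ on $\theta(I)$ with $L^{O(\log n)}$ pieces and error at most $(5n_v+5n_v^2)\gamma\le10n_v^2\gamma$. For a suitable $A$, which does not depend on $v$, we obtain

$$k(v)\le\sum_j\Big(1+\sum_{c\in\mathscr C_j}k(c)\Big)A^{3+\log(n_v/w_j)}.$$

For $c\in\mathscr C_j$ we have $n_c\le\min(w_j,n_v/2)$, so

$$(3+4\log n_c)+3+\log(n_v/w_j)\le6+3\log n_c+\log n_v\le3+4\log n_v .$$

This proves (5). ∎

## 4 Computation of the Solution

The algorithm uses only the existence of the approximations in Theorem 2. It does not construct the sets of Sect. 3.

**Theorem 3.** *Under (A1) and (A2), an ε-global solution of (VI) can be computed deterministically in time $N^{O(\log^2n)}$.*

**Proof.** Take $L$ as in Theorem 2, and put $\delta=10n^22^{-L}$. Working upward from the leaves, we compute rational piecewise polynomials $\tilde V_v$ with $|\tilde V_v-V_v|\le\varepsilon_v$, where

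$$\tau_v=\delta+\sum_{c\text{ child of }v}\varepsilon_c,\qquad\varepsilon_v=10\tau_v .$$

By induction, $\varepsilon_v\le n_v10^{n_v}\delta$. At a breakpoint we use the smaller of the two one-sided values, so minima are attained.

Let $Z(y)$ be the right side of (4) with $\tilde V_c$ in place of $V_c$. Then $|Z-V_v|\le\tau_v-\delta$. Starting with $J=[0,1]$, perform the following steps.

1. Compute $Z$ to accuracy δ at $4L^2+1$ equally spaced points of $J$, including its ends. Round the values to a fixed dyadic grid of mesh comparable to δ, within this accuracy.
2. By linear programming, seek a polynomial $p$ of degree at most $L$ that is within $2\tau_v$ of these values.
3. If one is found and $|p-Z|\le9\tau_v$ throughout $J$, accept it. Otherwise bisect $J$ and treat both halves in the same way.

By (F1) and bisection, Steps 1 and 3 take time polynomial in the size of the children's approximations. The rounding in Step 1 keeps coefficient lengths from accumulating. An accepted polynomial is within $\varepsilon_v$ of $V_v$.

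Suppose that some polynomial $q$ of degree at most $L$ satisfies $|q-V_v|\le\delta$ on $J$. Then $|q-Z|\le\tau_v$, so the linear program is feasible. At the sample points, $|p-q|\le4\tau_v$. Markov's inequality $\|u'\|_J\le2L^2\|u\|_J/|J|$, applied to $u=p-q$, gives $|p-q|\le8\tau_v$ on $J$. Hence $J$ is accepted.

A rejected interval therefore has a breakpoint of the approximation of Theorem 2 in its interior. It also has length greater than δ, since otherwise a constant $q$ would do. There are $O(L)$ possible lengths, so only $L^{O(\log^2n)}$ intervals are examined.

Finally, choose the coordinates from the roots downward. Given the value $y$ at the parent of $v$, use (F1) and bisection to locate a minimizer in the definition of $Z(y)$ to within δ. Take this rational approximation as $\bar x_v$. It minimizes the bracket in (4) up to $2\tau_v+(n+1)\delta$. These losses sum to $P(\bar{\mathbf x})-\min P$. The sum is below the required accuracy for some $L=N^{O(1)}$. ∎

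## 5 Lower Bound for Quartic Chains

A *spring* is a rational polynomial $g(\xi)=a_4\xi^4+a_2\xi^2+a_1\xi+a_0$ with $a_4\ge0$ and $a_2>0$. In this section a *chain* is an energy

$$P(x_0,\dots,x_m)=\sum_{j=0}^mW_j(x_j)+\sum_{j=1}^mg_j(x_j-x_{j-1})\quad\text{on }[-1,1]^{m+1},\tag{7}$$

where the $g_j$ are springs and the $W_j$ are rational polynomials of degree at most two. Chains satisfy (A1) and (A2). Up to a constant they have the form (3) with tridiagonal $Q$, because

$$\xi^4=4(\tfrac12\xi^2-1)^2+4\xi^2-4 .$$

A chain *realizes* a function $U$ on $[-1,1]$ *to precision* $\eta\in(0,1)$ if two conditions hold.

- **(R1)** Every configuration satisfies $P\ge U(x_0)+|x_m-x_0|/\eta-\eta$.
- **(R2)** For every $|x_0|\le1-\eta$ there are $x_1,\dots,x_m$ within η of $x_0$ with $P\le U(x_0)+\eta$.

Such a chain acts as an almost rigid link carrying the potential $U$. A single node realizes a rational quadratic to any precision. Changing $U$ by at most η changes the precision to $2\eta$. Multiplying the energy by $c>0$ realizes $cU$ to precision $\eta\max(c,1/c)$.

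**Lemma 3.** *Let $U_1,\dots,U_q$ be Λ-Lipschitz, with $\Lambda\ge1$. Chains realizing them to precision $\eta'=\eta/(2q^2\Lambda)$, joined end to end, realize their sum to precision η.*

**Proof.** Let $t_0,\dots,t_q$ be the end and junction values, and put $D=\sum_i|t_i-t_{i-1}|$. Then

$$P\ge\sum_iU_i(t_0)+(1/\eta'-q\Lambda)D-q\eta',$$

which gives (R1). Applying (R2) successively gives total displacement at most $q\eta'$ and excess energy at most $(q^2\Lambda+q)\eta'\le\eta$. ∎

For a list of springs $g_1,\dots,g_s$, define the *response*

$$G(p)=\sum_i\min_{\xi\in\mathbb R}\{g_i(\xi)+p\xi\}.$$

Let $\xi_i(p)$ be the minimizers. The *stroke* of the list is $\max_{|p|\le2}\sum_i|\xi_i(p)|$. It bounds $|G'|$ on $[-2,2]$.

The next lemma applies a response to the derivative of a realized function. It needs only two chains for that function, however many springs are used.

**Lemma 4.** *Let $|Y'|\le1$ and $|Y''|\le\Lambda$ on $[-1,1]$, and let the stroke be at most $\Lambda$, where $\Lambda\ge1$ and η are rational. Put $M=4\Lambda^3/\eta^2$ and $\eta'=\eta/(8M)$. Join, in this order, a chain realizing $-MY$, the springs $g_i(M\,\cdot)$, and a chain realizing $MY$, both chains having precision $\eta'$. The result realizes $G\circ Y'$ to precision η.*

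**Proof.** Let $t_0,t_1,t_2,t_3$ be the end and junction values. Let $\xi_i/M$ be the elongations of the springs, so that $\xi=\sum_i\xi_i=M(t_2-t_1)$. By the mean value theorem,

$$M(Y(t_2)-Y(t_1))=\bar p\,\xi,$$

where $\bar p$ is a value of $Y'$ between $t_1$ and $t_2$. With $\mu=\eta/(2\Lambda)$,

$$\sum_ig_i(\xi_i)+\bar p\,\xi\ \ge\ G(\bar p-\mu\operatorname{sgn}\xi)+\mu|\xi|\ \ge\ G(\bar p)-\Lambda\mu+\mu|\xi| .$$

Since $G\circ Y'$ is $\Lambda^2$-Lipschitz, (R1) for the two chains gives

$$P\ge G(Y'(t_0))-\Lambda\mu-2\eta'+\Big(\frac1{\eta'}-M-\Lambda^2\Big)|t_1-t_0|+(\mu M-\Lambda^2)|t_2-t_1|+\frac{|t_3-t_2|}{\eta'}.$$

The three coefficients are at least $1/\eta$, and $\Lambda\mu+2\eta'\le\eta$. This proves (R1).

For (R2), use (R2) in both chains and take $\xi_i=\xi_i(Y'(t_0))$. All displacements are at most $2\eta'+\Lambda/M\le\eta$, and $|t_2-t_0|\le2\Lambda/M$. Taylor's formula at $t_0$ gives

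$$P\le G(Y'(t_0))+M\eta'+2\Lambda^3/M+2\eta'\le G(Y'(t_0))+\eta .\qquad∎$$

Responses are concave. Apart from a quadratic term, however, they can imitate any even polynomial.

**Lemma 5.** *Let $R$ be an even rational polynomial of degree at most $D$, of length $D^{O(1)}$, whose coefficients have absolute sum at most $2^D$. In time $D^{O(1)}$ one can compute a rational $1\le A\le2^{O(D)}$ and a list of springs of stroke $2^{O(D)}$ such that*

$$|G(p)+Ap^2-R(p)|\le2^{-D}\qquad(|p|\le1).$$

**Proof.** Let $g(\xi)=\xi^2/2+\xi^4/4$ and $\Gamma(p)=\max_\xi\{p\xi-g(\xi)\}$. For $c,t>0$, the spring $cg(\xi/(ct))+q\xi/t$ has response $-c\,\Gamma(tp+q)$ and stroke at most $ct(2t+|q|)$.

*Combinations with arbitrary signs.* The derivative $\Gamma'$ is the inverse of $\xi\mapsto\xi+\xi^3$. Lagrange inversion gives, near zero,

$$\Gamma(p)=\sum_{j\ge1}\gamma_{2j}p^{2j},\qquad\gamma_{2j}=\frac{(-1)^{j-1}}{2j(2j-1)}\binom{3j-3}{j-1}.$$

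Thus $l^{-2}\le|\gamma_l|\le3^l$ for even $l\ge2$.

Let $S\ge D$ and $t_i=i/(100S)$ for $i=1,\dots,S$. Solve the Vandermonde system

$$\sum_ic_it_i^l=\rho_l\qquad(l=1,\dots,S).$$

For even $l$, let $\rho_l$ be the coefficient of $p^l$ in $R$ divided by $\gamma_l$. For odd $l$, let $\rho_l=0$.

Each Lagrange basis polynomial for the nodes $0,1/S,\dots,1$ has absolute coefficient sum at most $(4e)^S\le11^S$. Hence $\sum_i|c_i|\le SD^2\,200^D\,11^S$. The series of $\sum_ic_i\Gamma(t_ip)$ agrees with $R(p)-R(0)$ through degree $S$. On $[-1,1]$ its remainder is at most $2(3/100)^S\sum_i|c_i|$. Taking $S$ to be a sufficiently large multiple of $D$ gives

$$\Big|R(0)+\sum_ic_i\Gamma(t_ip)-R(p)\Big|\le2^{-D-2},\qquad\sum_i|c_i|\le2^{O(D)}.\tag{8}$$

The terms with $c_i<0$ are already responses.

*Reversing a sign.* For $u\in[-1,1]$, put

$$\Psi(s)=\big[\Gamma''(u+\sinh s)-\Gamma''(\sinh s)\big]\cosh s .$$

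The substitution $q=\sinh s$ shows that $\int_{\mathbb R}\Psi=0$, since $\Gamma''$ vanishes at infinity.

The function $\Gamma'$ is holomorphic off the rays $\{iy:|y|\ge2/\sqrt{27}\}$ and is $O(1+|p|^{1/3})$. By Cauchy's estimate, $\Gamma'''(p)=O((1+|p|)^{-5/3})$ in the region $|\operatorname{Im}p|\le(2+|\operatorname{Re}p|)/10$. Consequently Ψ is holomorphic and $O(e^{-2|\operatorname{Re}s|/3})$ in a fixed strip about the real axis, uniformly in $u$.

For such a function, the trapezoidal rule with step $1/T$ has error $O(e^{-cT})$ for some $c>0$ [22, Theorem 5.1]. Truncating the rule at $|s|\le T$ adds an error of the same form. So, for integers $T$, the even function

$$\Sigma(u)=\sum_{|j|\le T^2}\cosh(j/T)\,\Gamma(u+\sinh(j/T))$$

satisfies $\Sigma''(u)=\Sigma''(0)+O(e^{-cT})$ on $[-1,1]$, after decreasing $c$. Integrate twice and isolate the term $j=0$:

$$\Gamma(u)=-\sum_{0<|j|\le T^2}\cosh(j/T)\,\Gamma(u+\sinh(j/T))+\tfrac12\Sigma''(0)u^2+\Sigma(0)+O(e^{-cT}).$$

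Substitute this, with $u=t_ip$, into the terms of (8) with $c_i>0$. A sufficiently large $T=O(D)$ makes the total new error at most $2^{-D-2}$.

We obtain $R$, up to these errors, as a response plus a constant plus a nonnegative multiple of $p^2$. Absorb the constant into a spring. Add the spring $\xi^2/4$, whose response is $-p^2$, to ensure $A\ge1$. There are $D^{O(1)}$ springs, and all their parameters $c,t,q$ are at most $2^{O(D)}$ in absolute value. Rounding the irrational numbers to $O(D)$ bits completes the construction. ∎

**Lemma 6.** *Let $\omega=k_1\cdots k_r$ be a product of $r\ge0$ even positive integers, and let $\varphi\in\pi\mathbb Q$. Let $b\ge2$ be an integer bounding all $k_i$, $\log\omega$ and the length of $\varphi/\pi$. A chain realizing $\cos(\omega x+\varphi)$ to precision $2^{-b}$ can be constructed in time $2^{O(r)}b^{O(1)}$.*

**Proof.** Suppose first that $r=0$. Reduce φ to $[-\pi,\pi]$ and round it to a rational number. Take a quadratic $Y$ with $Y'(x)=(x+\varphi)/5$. Apply Lemma 5, with $D=O(b)$, to a Taylor polynomial of $\cos5p$. Lemma 4 realizes $G\circ Y'$, and Lemma 3 adds the quadratic $A(Y')^2$.

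Now let $r\ge1$, $k=k_r$ and $\vartheta=(\omega x+\varphi)/k$. The Chebyshev polynomial $T_k$ is even, and its absolute coefficient sum is at most $3^k$. Apply Lemma 5 to it with $D=O(b)$. Up to an error $2^{-D}$,

$$\cos(\omega x+\varphi)=T_k(\cos\vartheta)\approx G(\cos\vartheta)-A\sin^2\vartheta+A .$$

The function $-Ap^2$ is the response of the spring $\xi^2/(4A)$. So Lemma 4 realizes both nonconstant terms, and Lemma 3 adds them.

This uses four chains, for positive multiples of $\pm\sin\vartheta$ and $\pm\cos\vartheta$, and $b^{O(1)}$ further nodes. The constants Λ and $M$, the scaling factors and their reciprocals are all $2^{O(b)}$. Hence it suffices to realize four waves of frequency $k_1\cdots k_{r-1}$ to precision $2^{-Cb}$, with an absolute constant $C$.

The recursion has $O(4^r)$ calls, each with parameter at most $C^rb$. This gives the stated time. ∎

**Theorem 4.** *Given a multigraph with ν vertices and at most $\nu^2$ edges, one can construct in time $2^{O(\sqrt\nu)}$ a chain (7) such that*

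$$-\kappa-\tfrac1{10}\le\min P\le-\kappa+\tfrac15,$$

*where κ is the size of a maximum cut. Consequently, under ETH, no algorithm finds $\frac14$-global solutions for all such chains in time $N^{o(\log N)}$.*

**Proof.** Consider the odd rational polynomial

$$\chi(z)=\int_0^z(1-u^2)^d\,du\Big/\int_0^1(1-u^2)^d\,du .$$

It maps $[-1,1]$ into itself, and $1-\chi(z)\le(d+1)(3/4)^d$ on $[\frac12,1]$. Choose $d=O(\log\nu)$ so that this bound is at most $1/(20\nu^2)$. For $i=1,\dots,\nu$, put

$$z_i(x)=\chi(\cos4^{i+1}x),\qquad U(x)=-\sum_{\text{edges }ij}\Big(\frac{z_i(x)-z_j(x)}2\Big)^2 .$$

A concave function on a cube attains its minimum at a vertex, so $U\ge-\kappa$.

Let $\sigma_i=\pm1$ describe a maximum cut. The set where $\sigma_i\cos4^{i+1}x\ge\frac12$ is a periodic union of intervals, each one third of a period long. Each interval is $4/3$ of the next period long, so it contains a whole interval of the next set. Hence some $x\in[-\frac12,\frac12]$ belongs to all ν sets. At this point $U(x)\le-\kappa+\frac1{10}$.

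Next, $(z_i-z_j)/2=Y_{ij}'$, where $Y_{ij}$ is a rational combination of $O(\log\nu)$ functions $\sin(l4^{i+1}x)$ and $\sin(l4^{j+1}x)$ with odd $l\le2d+1$. Each frequency is a product of $O(\sqrt\nu)$ even integers of size $2^{O(\sqrt\nu)}$. By Lemma 6, these waves can be realized to precision $2^{-O(\nu)}$ in time $2^{O(\sqrt\nu)}$.

Lemma 3 then realizes the required multiples of $\pm Y_{ij}$. Lemma 4, with the spring $\xi^2/4$, realizes $-(Y_{ij}')^2$. A last application of Lemma 3 realizes $U$ to precision $\frac1{10}$. Conditions (R1) and (R2) give the bounds on $\min P$.

Rounding the energy of a $\frac14$-global solution gives $-\kappa$. An algorithm with running time $N^{o(\log N)}$ would therefore solve Max-Cut in time $2^{o(\nu)}$. This contradicts ETH, by sparsification [16] and the linear-size reduction from 3-SAT to Max-Cut [19]. ∎

**Corollary 1.** *Under ETH, finding an ε-global solution under (A1) and (A2) is neither solvable in polynomial time nor NP-hard under polynomial-time Turing reductions. The same holds for the chains (7).*

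**Proof.** Theorem 4 gives the first assertion. If the problem were NP-hard, Theorem 3 would solve 3-SAT in quasi-polynomial time. ∎

*Remark 1.* The number of pieces in Theorem 2 cannot be polynomial, regardless of ETH. By Lemma 6, a chain of size $N=2^{O(\sqrt\nu)}$ realizes $\cos2^\nu x$. Its least energy, as a function of $x_0$, changes sign $N^{\Omega(\log N)}$ times, with amplitude bounded below.

## 6 Some Examples

**Example 1.** The class already contains small problems with a canonical duality gap. On $[-1,1]^2$, let

$$P(\mathbf x)=\sum_{i=1}^2\tfrac12\big(\tfrac12x_i^2-\tfrac12\big)^2-x_1x_2-x_1+x_2 .$$

Its minimum is $-1$. With the constraints written as $\frac12(x_i^2-1)\le0$, the total complementary function of [18] is

$$\Xi(\mathbf x,\sigma,\lambda)=\sum_{i=1}^2\tfrac12(\sigma_i+\lambda_i)(x_i^2-1)-\tfrac12|\sigma|_2^2-x_1x_2-x_1+x_2 .$$

Its average over the two points $(\frac12,-\frac12)\pm\frac{\sqrt3}2(1,1)$ is at most $-\frac32$, for all σ and λ. The concave dual $\inf_{\mathbf x}\Xi$ therefore never exceeds $-\frac32$. Theorem 3 applies to this problem, and to its analogues on every tree with any loads.

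**Example 2.** Discretize the cantilever beam of [12] with unit mesh. Put $w_0=u_0=0$ and $u_j=w_j-w_{j-1}$. The energy is

$$J=\sum_{j=1}^n\Big[\tfrac a2(u_j-u_{j-1})^2+\tfrac12\big(\tfrac12u_j^2-\lambda_j\big)^2-f_jw_j\Big].$$

Since $\sum_jf_jw_j=\sum_ju_j\sum_{i\ge j}f_i$, this has the form (1) in the slopes $u_j$, with bilinear couplings on a path. Quartic growth confines the minimizers to a box computable from the data. Theorem 3 thus gives a globally ε-optimal post-buckled state for every compression and lateral load. Bounds on the slopes may be added.

**Example 3.** An obstacle for the *deflection* takes the beam outside our class, and one contact point is enough for NP-hardness. Given positive integers $s_j$, take in Example 2

$$\lambda_j=\tfrac12s_j^2,\qquad f_n=-1,\qquad f_j=0\ \ (j<n),\qquad a=\Big(200n\sum_js_j^2\Big)^{-1},$$

and impose $w_n\ge0$.

If $\sum_j\pm s_j=0$ for some choice of signs, then $\min J\le1/(100n)$. Otherwise every feasible point has $w_n+\sum_j\big||u_j|-s_j\big|\ge1$. Since

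$$J\ge w_n+\tfrac18\sum_j(|u_j|-s_j)^2,$$

we then get $\min J\ge1/(32n)$. Computing $\min J$ to accuracy $1/(100n)$ therefore decides the Partition problem.

## 7 Conclusions

For polynomial energies on a box with cooperative couplings along a forest, global solutions of (VI) can be computed to exponentially small error in quasi-polynomial time. This holds whether or not the canonical dual has a gap. Under ETH, quasi-polynomial time is necessary even for quartic chains, and the class is not NP-hard.

Two questions remain. The first is to close the gap between the exponents $\log N$ and $\log^2n$. The second concerns bilinear couplings, as in Example 2. Our lower bound uses quartic springs, so it does not exclude a polynomial algorithm in that case. The algorithm of Sect. 4 would run in polynomial time as soon as the number of pieces in Theorem 2 were shown to be polynomial.

## References

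1. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)
2. Aubry, S., Le Daeron, P.Y.: The discrete Frenkel–Kontorova model and its extensions I. Physica D **8**, 381–422 (1983)
3. Bach, F.: Submodular functions: from discrete to continuous domains. Math. Program. **175**, 419–459 (2019)
4. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
5. Bienstock, D., Muñoz, G.: LP formulations for polynomial optimization problems. SIAM J. Optim. **28**, 1121–1150 (2018)
6. Binyamini, G., Novikov, D.: Complex cellular structures. Ann. Math. **190**, 145–248 (2019)
7. Bombieri, E., Pila, J.: The number of integral points on arcs and ovals. Duke Math. J. **59**, 337–357 (1989)
8. Braverman, M., Ko, Y.K., Weinstein, O.: Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. In: Proc. SODA, pp. 970–982 (2015)
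9. Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan (1983)
10. Del Pia, A., Khajavirad, A.: Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595 (2026)
11. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. In: Proc. STOC (2024). arXiv:2311.13738
12. Gao, D.Y.: Nonlinear elastic beam theory with application in contact problems and variational approaches. Mech. Res. Commun. **23**, 11–17 (1996)
13. Gao, D.Y.: Solutions and optimality criteria to box constrained nonconvex minimization problems. J. Ind. Manag. Optim. **3**, 293–304 (2007)
14. Gilbert, E.N., Moore, E.F.: Variable-length binary encodings. Bell Syst. Tech. J. **38**, 933–967 (1959)
15. Gusfield, D.: Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley (1980)
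16. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
17. Khajavirad, A.: A polynomial-time solvable class of sparse box-constrained polynomial optimization problems. arXiv:2604.25033 (2026)
18. Liu, G., Gao, D.Y., Wang, S.: Canonical duality theory for solving non-monotone variational inequality problems. In: Gao, D.Y., et al. (eds.) Canonical Duality Theory. Advances in Mechanics and Mathematics, vol. 37. Springer (2017)
19. Papadimitriou, C.H.: Computational Complexity. Addison-Wesley, Reading (1994)
20. Plaisted, D.A.: New NP-hard and NP-complete polynomial and integer divisibility problems. Theor. Comput. Sci. **31**, 125–138 (1984)
21. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. **26**, 305–321 (1978)
22. Trefethen, L.N., Weideman, J.A.C.: The exponentially convergent trapezoidal rule. SIAM Rev. **56**, 385–458 (2014)
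23. Yomdin, Y.: Volume growth and entropy. Isr. J. Math. **57**, 285–300 (1987)
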